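\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}

\title{A Short Proof of Finite-Sample Conformal Optimality\\
under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2026} showed that the randomized weighted conformal rule with
score $1/f(y\mid x)$ has the least expected target volume of any rule
that is valid under weighted exchangeability. We give a short,
self-contained proof of the full theorem. Exact coverage and optimality
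both come from one telescoping sum: given the unordered sample, the
conformal miscoverage event overlaps every upper tail of the test score
as much as its probability allows. The proof needs no symmetrization of
competing rules, no quantile cutoff, and no Neyman--Pearson lemma.
It also gives a formula for the minimum volume.
\end{abstract}
\noindent\textbf{Keywords:}
weighted conformal prediction, covariate shift, minimum expected volume,
tail probabilities

\section{Introduction}\label{sec:intro}

Weighted conformal calibration turns any score into a prediction set
that is valid under a known covariate shift \citep{tibshirani2019}.
\citet[Theorem~1]{li2026} proved that the reciprocal of the conditional
response density is the best score. At every calibration size, its
expected volume cannot be improved by any rule, conformal or not, that
is valid for all weighted-exchangeable laws.

Li's proof has separate arguments for coverage and optimality.
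The latter symmetrizes a competing rule, rewrites validity as a linear
constraint, and solves a Neyman--Pearson problem on each unordered
sample. The earlier unweighted results also rest on the theory of optimal
tests \citep{hoff2023,koning2025,tibshirani2026}. We show that the
separate optimization can be dropped. The usual coverage calculation is
a sum over score values, and its partial sums already prove optimality.

This note provides:
\begin{enumerate}[leftmargin=*]
\item \emph{One identity for coverage and optimality.}
Lemma~\ref{lem:tail} evaluates those partial sums. The only inequality
then needed is $\Prob(A\cap B)\le\min\{\Prob(A),\Prob(B)\}$.
Ties, zero or unbounded weights, order-dependent competitors, and
infinite risks are all allowed.
\item \emph{The value of the minimum.}
The same identity expresses the optimal risk through averages of iid
variables (Corollary~\ref{cor:value}).
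\end{enumerate}

Section~\ref{sec:setting} fixes notation, Section~\ref{sec:oracle}
contains the theorem and its proof, and Section~\ref{sec:related}
compares the argument with earlier ones.

\section{Setting and the calibrated rule}\label{sec:setting}

Let $P$ and $Q$ be probability laws on a standard Borel space
$\mathcal Z=\mathcal X\times\mathcal Y$, with
$dQ(x,y)=w(x)\,dP(x,y)$ and $0\le w<\infty$.
Fix a calibration size $m$, a level $p=1-\alpha\in(0,1)$, and a
$\sigma$-finite measure $\mu$ on $\mathcal Y$. Put $N=m+1$.

A \emph{prediction rule} assigns a set $C(T,x,u)\subseteq\mathcal Y$ to
each sample $T\in\mathcal Z^m$, input $x\in\mathcal X$, and number
$u\in[0,1]$, in such a way that $\1\{y\in C(T,x,u)\}$ is jointly
measurable. The set may depend on the order of $T$. The \emph{risk} of
the rule is
\[
 R_m(C)=\E\,\mu\bigl(C(T,X,U)\bigr)\in[0,\infty],
\]
where $T\sim P^m$, $X\sim Q_X$, and $U\sim\operatorname{Unif}[0,1]$
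are independent.

For $D=(z_1,\ldots,z_N)$ with $z_i=(x_i,y_i)$, abbreviate $w_i=w(x_i)$
and $W(D)=\sum_{i=1}^Nw_i$. A measurable score
$s:\mathcal Z\to\mathbb R$ determines the \emph{randomized weighted
conformal rule} $C_s$ as follows. If $w(x)=0$, the rule outputs
$\mathcal Y$. Otherwise, append the candidate $z_N=(x,y)$ to
$T=(z_1,\ldots,z_m)$ to form $D$, and declare
\begin{equation}\label{eq:rule}
 y\in C_s(T,x,u)
 \iff
 \sum_{i:\,s(z_i)>s(z_N)}\frac{w_i}{W(D)}
 +u\sum_{i:\,s(z_i)=s(z_N)}\frac{w_i}{W(D)}>\alpha.
\end{equation}
The index $i$ runs from $1$ to $N$, so the second sum includes the
candidate's own weight.

\section{The weighted oracle theorem}\label{sec:oracle}

\subsection{Validity class and statement}

When $W(D)>0$, reorder $D$ at random, choosing each permutation with
probability proportional to the weight that it places last.
The resulting law is the kernel
\[
 K_w(D,\cdot)=\frac1{m!\,W(D)}
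 \sum_{\sigma}w_{\sigma(N)}\,\delta_{D_\sigma},
 \qquad D_\sigma=(z_{\sigma(1)},\ldots,z_{\sigma(N)}),
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,N\}$.
The class $\mathcal H_w$ consists of the mixtures
$\int K_w(D,\cdot)\,\nu(dD)$, with $\nu$ a probability measure on
$\{W>0\}$. In particular, it contains each kernel.

For a law $H$ on $\mathcal Z^N$, let $\Prob_H$ refer to
$(Z_1,\ldots,Z_N)\sim H$ and an independent uniform $U$.
With $T=(Z_1,\ldots,Z_m)$ and $Z_N=(X_N,Y_N)$, the
\emph{miscoverage event} of a rule $C$ is
\[
 M_C=\{Y_N\notin C(T,X_N,U)\}.
\]
Call $C$ \emph{valid} if $\Prob_H(M_C)\le\alpha$ for all
$H\in\mathcal H_w$.

Suppose that $P_{Y\mid X}$ has a jointly measurable $\mu$-density
$f(y\mid x)$, with $0<f<\infty$ outside a $(P_X\otimes\mu)$-null set.
Let $s^*:\mathcal Z\to(0,\infty)$ be any measurable function equal to
$1/f$ outside that set. The \emph{oracle} is $C^*=C_{s^*}$.

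\begin{theorem}[Weighted oracle; \citealp{li2026}]\label{thm:oracle}
The oracle has coverage exactly $p$ under every $H\in\mathcal H_w$, and
\[
 R_m(C^*)=\inf_{C\ \mathrm{valid}}R_m(C).
\]
Here $m$ is any finite calibration size, $\mu$ is any $\sigma$-finite
measure, and the value $+\infty$ is permitted.
\end{theorem}

\subsection{Proof by a tail identity}

\begin{lemma}[Tail identity]\label{lem:tail}
Let $s$ be any score, let $S=s(Z_N)$, and let $H=K_w(D,\cdot)$ be a single
kernel. Then, for every real $t$,
\begin{equation}\label{eq:tail}
 \Prob_H(M_{C_s},\,S>t)=\min\{\alpha,\Prob_H(S>t)\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Prob=\Prob_H$. Each index is placed last by $m!$ permutations,
so $Z_N$ has law $\sum_iw_i\delta_{z_i}/W(D)$. In particular,
$w(X_N)>0$ almost surely. Fix an atom $a$ of $S$, and put
$q=\Prob(S>a)$ and $b=\Prob(S=a)$. The sample is a reordering of $D$,
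so on $\{S=a\}$ the two sums in \eqref{eq:rule} equal $q$ and $b$.
Since $U$ is independent of $S$,
\[
\begin{aligned}
 \Prob(M_{C_s},\,S=a)
 &=b\,\Prob(q+Ub\le\alpha)
  =\int_q^{q+b}\1\{v\le\alpha\}\,dv\\
 &=\min\{\alpha,\Prob(S\ge a)\}-\min\{\alpha,\Prob(S>a)\}.
\end{aligned}
\]
The sum over the finitely many atoms $a>t$ telescopes to
\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $S=s^*(Z_N)>0$, and let $C$ be valid. If $H$ is a single kernel,
Lemma~\ref{lem:tail} at $t=0$ gives $\Prob_H(M_{C^*})=\alpha$.
Also, $\Prob_H(M_C,\,S>t)$ is at most both $\alpha$ and $\Prob_H(S>t)$,
so the lemma gives
\begin{equation}\label{eq:compare}
 \Prob_H(M_C,\,S>t)\le\Prob_H(M_{C^*},\,S>t)
 \qquad\text{for every }t.
\end{equation}
Both conclusions are linear in $H$ and therefore hold throughout
$\mathcal H_w$. The first is exact coverage, and shows that $C^*$ is
valid.

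Now take $H=P^m\times Q$. Since $P^N$ is permutation invariant, every
Borel set $A$ satisfies
\begin{equation}\label{eq:mixture}
 H(A)=\int_Aw_N\,dP^N
 =\int\frac1{N!}\sum_\sigma w_{\sigma(N)}\1\{D_\sigma\in A\}\,dP^N
 =\int_{\{W>0\}}K_w(D,A)\,\frac{W(D)}N\,dP^N.
\end{equation}
The choice $A=\mathcal Z^N$ shows that $(W/N)\,dP^N$ has mass one.
Hence $H\in\mathcal H_w$, and \eqref{eq:compare} applies.

Finally, $dQ=f\,dQ_X\,d\mu$, and $s^*f=1$ holds
$(Q_X\otimes\mu)$-almost everywhere because $Q_X\ll P_X$.
Thus $dQ_X\,d\mu=s^*\,dQ$. For any rule $C$, Tonelli's theorem gives
\begin{equation}\label{eq:volume}
 R_m(C)=\E_H\bigl[S\,\1\{Y_N\in C(T,X_N,U)\}\bigr]
 =\int_0^\infty\bigl[\Prob_H(S>t)-\Prob_H(M_C,\,S>t)\bigr]\,dt.
\end{equation}
The integrand is nonnegative, and by \eqref{eq:compare} the oracle
minimizes it among valid rules at every $t$. Therefore
$R_m(C^*)\le R_m(C)$ in $[0,\infty]$ for every valid $C$.
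\end{proof}

\subsection{The value of the oracle risk}

The proof also evaluates the minimum. Write $v_+=\max\{v,0\}$.

\begin{corollary}[Minimum expected volume]\label{cor:value}
In the setting of Theorem~\ref{thm:oracle},
\begin{equation}\label{eq:value}
 R_m(C^*)=\int_0^\infty\E_{P^N}
 \left[\left(\frac1N\sum_{i=1}^N
 w(X_i)\bigl(\1\{s^*(Z_i)>t\}-\alpha\bigr)\right)_{\!+}\right]dt.
\end{equation}
\end{corollary}

\begin{proof}
Under $K_w(D,\cdot)$, Lemma~\ref{lem:tail} gives
\[
 \Prob(S>t)-\Prob(M_{C^*},\,S>t)
 =\left(\sum_{i=1}^N\frac{w_i}{W(D)}\1\{s^*(z_i)>t\}-\alpha\right)_{\!+}.
\]
Integrate against the mixing measure in \eqref{eq:mixture} and substitute
in \eqref{eq:volume}. Samples with $W=0$ contribute nothing to
\eqref{eq:value}.
\end{proof}

For example, let $m=1$, $w\equiv1$, and $\alpha=1/4$, and let $s^*$ take
the values $1/2$ and $3/2$ with equal probability. Then \eqref{eq:value}
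gives $3/8+5/16=11/16$, in agreement with the direct computation in
\citet[Appendix~A]{li2026}.

\section{Related work and comparison of proofs}\label{sec:related}

\paragraph{The original proof.}
The theorem and its setting are due to \citet{li2026}, and three
calculations above have counterparts there. Equation~\eqref{eq:mixture}
reproves Li's Lemma~2. The first equality in \eqref{eq:volume} is the
change of measure in Li's risk identity. The sum in Lemma~\ref{lem:tail},
taken over all atoms, is the coverage calculation of Li's Proposition~4.

We stop that sum at an arbitrary level $t$ and integrate over $t$.
The remaining steps of the original proof are then unnecessary:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item symmetrizing a competitor by an extra random permutation, and
checking that its coverage and risk are unchanged;
\item characterizing validity through leave-one-out inclusion
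probabilities, which together with (i) makes up Li's Proposition~3;
\item defining a weighted quantile cutoff and using a closed form for the
inclusion probability to identify the oracle as a threshold rule;
\item comparing the two rules by the Neyman--Pearson multiplier argument.
\end{enumerate}

\paragraph{Optimality through testing.}
\citet{hoff2023} disintegrates coverage and risk over a complete
sufficient statistic and applies a variant of the Neyman--Pearson lemma.
\citet{koning2025} identify smallest prediction sets with most powerful
tests and extend this correspondence to e-values.
\citet{tibshirani2026} treat the case $w\equiv1$ by reading expected
volume as a type~II error and applying Neyman--Pearson theory.
Like them, we work with all reorderings of a sample, which accommodates
order-dependent rules directly.

\paragraph{Classical ingredients.}
The calculation at a single atom is the one behind the randomized
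probability integral transform \citep{ruschendorf2009} and smoothed
conformal $p$-values \citep{vovk2005}. Identity~\eqref{eq:tail} says that
the upper Fr\'echet--Hoeffding bound is attained. Integrating such a bound
over level sets is the standard proof of the Hardy--Littlewood
rearrangement inequality \citep[Theorems~1.13 and~3.4]{lieb2001}, and we
borrow that idea. Our contribution is to combine these devices so that
one calculation yields both parts of Theorem~\ref{thm:oracle}.
A formula related to \eqref{eq:value}, for the expected size of unweighted
split conformal sets, appears in \citet{dhillon2024}.

\section{Discussion}

The comparison \eqref{eq:compare} uses nothing about $f$: it holds for
every score $s$, with $C_s$ in place of $C^*$. The reciprocal density is
singled out only in \eqref{eq:volume}, where it converts probability into
volume. The competitor's validity is used once, to bound its miscoverage
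under a single kernel. Validity for independent samples alone would not
suffice, as the counterexample in \citet[Appendix~A]{li2026} shows.

\end{document}
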